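# A SHORT PROOF OF THE JAGANATHAN–ELDAR–HASSIBI UNIQUENESS THEOREM FOR STFT PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jaganathan, Eldar and Hassibi showed that the Short-Time Fourier Transform (STFT) magnitude determines almost every real signal up to sign. The theorem requires a nowhere-vanishing window at most half as long as the signal, and short-time sections that overlap and cover the signal. Their proof counts the dimensions of solution sets of bilinear systems. We give a short, self-contained proof with no dimension count. If the $n$th sample of a nowhere-vanishing signal is multiplied by $t^n$, uniqueness can fail only when $t$ is a geometric mean of moduli of roots of one section. This leaves finitely many $t>0$, and Fubini's theorem finishes the proof. The same argument covers complex signals and complex windows.

***Index Terms***— Short-Time Fourier Transform magnitude, phase retrieval, uniqueness, exponential weighting.

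## 1. INTRODUCTION

Phase retrieval asks for a signal given the magnitude of its Fourier transform. In one dimension the answer is rarely unique, because roots of the $z$-transform can be reflected in the unit circle without changing the magnitude [1]. One remedy, used in speech processing and ptychography, is to measure the Fourier magnitudes of overlapping windowed sections, that is, the STFT magnitude (see [2] for a survey).

Nawab, Quatieri and Lim [3] obtained uniqueness results when sections overlap by at least half and some initial samples are known. Jaganathan, Eldar and Hassibi [4, Theorem 3.1] showed that, for almost all real signals, any overlap suffices and no sample need be known. Here the window is nowhere-vanishing and at most half as long as the signal, and the sections cover the signal. The complex version is [5, Theorem III.1].

We reprove both versions. The argument simplifies the two parts of the existing proofs.

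**(i) Describing the ambiguities:** The proof in [4] imports a convolution factorization of signals with equal Fourier magnitude, applies it to pairs of adjacent sections, and distinguishes three cases. A more direct route can be assembled from other work. One proceeds from left to right as in [3], using at each step that one end point and the Fourier magnitude determine almost every signal. That result is due to Xu, Yan and Chang [6] for real signals (as reported in [8]) and to Beinert and Plonka [7, 8] for complex signals. Bendory, Edidin and Eldar [9] use such a recursion for unknown generic windows.

This route is the closest to ours, and the root condition in our Lemma 3.1 is the end-point case of [8, Theorem 3.1]. There it is derived from a classification of all signals with a given Fourier magnitude. We obtain it by evaluating one rational function at $0$ and $\infty$.

**(ii) Showing that ambiguities are rare:** This is the main simplification. The proofs in [4, 5] count dimensions. In [8], the exceptional root configurations are placed in a proper real algebraic set, which is then transferred from roots to samples by Vieta's formulae and a variant of Sard's theorem. That argument concerns $\mathbb{C}^N$, in which the real signals have measure zero, so it does not yield the real theorem. Edidin [10] obtains related results from the geometry of an incidence variety.

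We instead fix the signal and vary one real parameter, an exponential weight. The weight rescales all roots at once, and the root condition can simply be solved for it. No varieties, root coordinates or dimensions appear, and real and complex signals are treated together. Exponential weighting is a textbook device [11], and it has been used in phase retrieval to supply a second measurement [12]. We have not seen it used to prove this theorem.

Section 2 fixes the model and notation. Section 3 contains the whole proof, and Section 4 records two by-products. The semidefinite program that is also studied in [4] is not considered here.

## 2. PROBLEM SETUP

Let $\mathbb{F}$ be $\mathbb{R}$, as in [4], or $\mathbb{C}$, as in [5]. Take a signal $\mathbf{x}=(x[0],\dots,x[N-1])\in\mathbb{F}^N$, a real or complex window $\mathbf{w}=(w[0],\dots,w[W-1])$ extended by zero, and an integer step $L\ge1$. The $m$th section consists of the indices $n\in[0,N-1]$ with $mL-W+1\le n\le mL$. Its polynomial is

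$$P_{\mathbf{x},m}(z)=\sum_{n=0}^{N-1}x[n]\,w[mL-n]\,z^n .$$

The STFT magnitude is the array

$$|Y_w[m,k]|=\big|P_{\mathbf{x},m}(e^{-j2\pi k/N})\big|,\qquad 0\le m\le M-1,\quad 0\le k\le N-1. \tag{1}$$

**Number of sections:** We assume throughout that the last section contains the last sample:

$$N-1\le (M-1)L\le N+W-2. \tag{2}$$

This loses no generality. The upper bound only discards empty sections. If the lower bound fails, then $x[N-1]$ is never measured and no signal is determined.

For $L<W$, the value $M=\lceil (N+W-1)/L\rceil$ used in [5] always satisfies (2). In [4] the formula is printed with a floor, which can miss the last sample (take $N=8$, $W=4$, $L=3$). Whenever it does not miss that sample, it satisfies (2) as well.

Our terminology is as follows.

- A signal or window is *nowhere-vanishing* if none of its $N$, respectively $W$, entries is zero.
- $\mathbf{y}\equiv\mathbf{x}$ means $\mathbf{y}=c\,\mathbf{x}$ for some $c\in\mathbb{F}$ with $|c|=1$. For real signals this is equality up to sign.
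- $\mathbf{x}$ is *ambiguous* if some $\mathbf{y}\in\mathbb{F}^N$ with $\mathbf{y}\not\equiv\mathbf{x}$ has the same STFT magnitude. The signal $\mathbf{y}$ may have zero entries.
- Roots and poles are listed with multiplicity.
- For $t>0$, the invertible linear map $D_t$ on $\mathbb{F}^N$ is given by $(D_t\mathbf{x})[n]=t^n x[n]$.

Weighting the signal dilates every section polynomial:

$$P_{D_t\mathbf{x},m}(z)=P_{\mathbf{x},m}(tz). \tag{3}$$

## 3. UNIQUE RECOVERY

The idea is that an ambiguity forces some product of roots of one section to have modulus one (Lemma 3.1). By (3), weighting divides a product of $r$ roots by $t^r$, so each such product has modulus one for only one value of $t$.

**Theorem 3.1** ([4, 5])**.** *Assume (2), and suppose that*

1. $L<W\le N/2$,
2. $\mathbf{w}$ *is nowhere-vanishing.*

*Then the ambiguous signals have Lebesgue measure zero in $\mathbb{F}^N$. That is, the STFT magnitude determines almost every signal up to a global sign ($\mathbb{F}=\mathbb{R}$) or a global phase ($\mathbb{F}=\mathbb{C}$).*

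*Proof.* Let $A$ be the set of ambiguous signals. It is Borel: the pairs $(\mathbf{x},\mathbf{y})$ with equal magnitudes (a closed condition) and $\mathbf{y}\not\equiv\mathbf{x}$ (an open condition) form a countable union of compact sets, and $A$ is its projection.

Fix a nowhere-vanishing $\mathbf{x}$ and suppose that $D_t\mathbf{x}\in A$. By (3), the roots of $P_{D_t\mathbf{x},m}$ are those of $P_{\mathbf{x},m}$ divided by $t$. Lemma 3.1 below, applied to $D_t\mathbf{x}$, therefore gives

$$t=|a_1\cdots a_r|^{1/r} \tag{4}$$

for some nonempty sublist $a_1,\dots,a_r$ of the roots of some $P_{\mathbf{x},m}$. These polynomials are non-zero and do not depend on $t$, so only finitely many $t$ are possible.

Almost every $\mathbf{x}$ is nowhere-vanishing, so by the Fubini–Tonelli theorem

$$\int_0^\infty \operatorname{vol}\big(D_t^{-1}A\big)\,dt=\int_{\mathbb{F}^N}\int_0^\infty \mathbf{1}_A(D_t\mathbf{x})\,dt\,d\mathbf{x}=0 .$$

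Hence $D_t^{-1}A$ has measure zero for some $t$, and so does its linear image $A$. □

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, let $\mathbf{x}$ be nowhere-vanishing and ambiguous. Then, for some $m$, a nonempty sublist $a_1,\dots,a_r$ of the roots of $P_{\mathbf{x},m}$ satisfies $|a_1\cdots a_r|=1$.*

*Proof.* Let $\mathbf{y}\not\equiv\mathbf{x}$ have the same STFT magnitude. The section $m=0$ contains only the index $0$, so $|y[0]|=|x[0]|$. After multiplying $\mathbf{y}$ by $x[0]/y[0]$, we may assume $y[0]=x[0]$.

Let $n\ge1$ be the first index with $y[n]\ne x[n]$, and put $m=\lceil n/L\rceil$. By (2), $m\le M-1$. Section $m$ starts at $s=\max(0,\,mL-W+1)$, and $L<W$ gives

$$s\le (m-1)L<n\le mL .$$

Thus $P=P_{\mathbf{x},m}$ and $Q=P_{\mathbf{y},m}$ have the same non-zero lowest-order term $x[s]w[mL-s]z^s$, but different coefficients of $z^n$. The rational function $f=Q/P$ is therefore non-constant, with $f(0)=1$.

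The Laurent polynomial $P(z)\overline{P(1/\bar z)}-Q(z)\overline{Q(1/\bar z)}$ has exponents between $-(W-1)$ and $W-1$. By (1), it vanishes at all $N$th roots of unity. Since $N>2W-2$, it is identically zero, so

$$f(z)\,\overline{f(1/\bar z)}=1$$

as rational functions. It follows that $f(\infty)=1$, and that the zeros of $f$ are exactly the reflections $1/\bar a_i$ of its poles $a_1,\dots,a_r$. Hence

$$f(z)=\prod_{i=1}^r\frac{z-1/\bar a_i}{z-a_i}.$$

The poles form a sublist of the roots of $P$, and $r\ge1$ because $f$ is non-constant. Setting $z=0$ gives $1=|a_1\cdots a_r|^{-2}$. □

## 4. EXTENSIONS

The proof does not use all $N$ frequencies. The next statement includes the reduced measurement sets allowed in [5, Theorem III.1].

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, its conclusion still holds if only a fixed set of at least $2W-1$ of the frequencies $k$ is kept in each section.*

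*Proof.* The Laurent polynomial in Lemma 3.1 still vanishes at more than $2W-2$ points of the unit circle. Nothing else changes. □

The weight can also be moved onto the window. This gives a guarantee for every nowhere-vanishing signal.

**Corollary 4.2.** *Under the assumptions of Theorem 3.1, fix any nowhere-vanishing $\mathbf{x}$, and let $w_t[n]=t^{-n}w[n]$. For all but at most $M(2^{W-1}-1)$ values of $t>0$, the STFT magnitude with window $\mathbf{w}_t$ determines $\mathbf{x}$ up to $\equiv$.*

*Proof.* For every signal $\mathbf{y}$,

$$(D_t\mathbf{y})[n]\,w[mL-n]=t^{mL}\,y[n]\,w_t[mL-n].$$

So $\mathbf{x}$ is ambiguous for $\mathbf{w}_t$ exactly when $D_t\mathbf{x}$ is ambiguous for $\mathbf{w}$, and in that case (4) holds. Each of the $M$ section polynomials has at most $W-1$ non-zero roots, and hence contributes at most $2^{W-1}-1$ positive values of $t$. □

Exceptional values do occur. Take $N=6$, $L=2$, $M=4$ and $\mathbf{w}=(1,1,1)$. The signals $(1,1,-1,1,1,1)$ and $(1,-1,-1,1,1,1)$ differ only in the section $m=1$. Their polynomials there are $1+z-z^2$ and $1-z-z^2$, which have equal modulus on the unit circle. So $t=1$ is exceptional, in agreement with (4): the two roots have product $-1$.

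## 5. FUTURE WORK

The argument establishes uniqueness only, and gives neither a stability bound nor an efficient algorithm. One could ask whether the distance of the numbers (4) from $1$ helps to quantify the sensitivity to noise.

The proof also relies on the non-periodic model (1), whose first section is a single sample. For the periodic STFT, uniqueness for generic signals and windows is proved by algebraic geometry in [13]. It would be interesting to find an equally short argument there.
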